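# Exact minimax risk in generalized semi-Markov regression with arbitrary jump sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is sampled $p$ times per period during $T$ periods. The noise is the sum of a Brownian motion, a Lévy process and impulses arriving at renewal times. Barbu, Beltaief and Pergamenshchikov studied adaptive efficiency in this model for centred, uncorrelated jump sizes, under fourth-order conditions and for $T^{5/6}\lesssim p\lesssim T$. We allow the jump sizes to have any joint law, keeping only their independence from the other noise components. We assume that $T^{1/2}\lesssim p\lesssim T$ and that the waiting times have a bounded density and an exponential moment. For the centred signal we prove a sharp oracle inequality and attain Pinsker's bound adaptively, with no moment condition on the jumps. For the whole signal, when the Lévy part is symmetric, we find the exact asymptotics of the robust minimax risk on Sobolev balls. It is Pinsker's risk plus $\varsigma/(\check\tau^{2}p\ln(e+T/p))$, where $\check\tau$ is the mean waiting time and $\varsigma=T^{o(1)}$ bounds the truncated variance of the Brownian and Lévy parts. This gives a necessary and sufficient condition on the frequency for Pinsker's bound.

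**Keywords:** semi-Markov noise, model selection, sharp oracle inequality, robust risk, Pinsker constant.

**MSC:** 62G08, 62G35, 60K15.

## 1 Introduction

### 1.1 Problem

We consider the regression model

$$
dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le T,\quad y_0=0, \tag{1}
$$

in which $T$ is an integer and $S\in L_2[0,1]$ is an unknown 1-periodic function. The data are

$$
(y_{t_j})_{0\le j\le n},\qquad t_j=j/p,\quad n=pT, \tag{2}
$$

with an integer frequency $p$. This covers the big data regression $S=\sum_{j\le q}\beta_ju_j$ with unknown, possibly infinite, dimension $q$. The noise $\xi$ contains a Brownian motion, a Lévy process, and impulses of sizes $\zeta_1,\zeta_2,\dots$ that occur at the epochs of a renewal process.

For white noise, the exact asymptotic minimax risk on Sobolev balls is due to Pinsker (1980). Konev and Pergamenshchikov (2012, 2015) obtained robust adaptive versions for semimartingale noise, and Pchelintsev, Pergamenshchikov and Povzun (2019) added a shrinkage step. Semi-Markov noise with i.i.d. centred jump sizes was treated by Barbu, Beltaief and Pergamenshchikov (2017, 2019).

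The closest work is Barbu, Beltaief and Pergamenshchikov (2022), cited below as [BBP]. It admits dependent sizes that are centred, uncorrelated and of equal variance, with bounded fourth moments and with certain mixed moments of orders three and four equal to zero. These are its conditions $\mathbf C_1$–$\mathbf C_3$. It also requires eight moments of the Lévy measure and $T^{5/6}\lesssim p\lesssim T$. Its main results, Theorems 3 and 6, state a sharp oracle inequality and adaptive attainment of Pinsker's bound. We determine what these results become when $\mathbf C_1$–$\mathbf C_3$ are removed.

### 1.2 Methods

Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and the inner product of $L_2[0,1]$. Under a noise distribution $Q$, an estimator $\widetilde S$ has the risk

$$
\mathcal R_Q(\widetilde S,S)=\mathbf E_{Q,S}\|\widetilde S-S\|^2 .
$$

Its robust risk is the supremum of this quantity over a family of distributions. We split the signal into its level and its centred part,

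$$
S=\theta_1+S^\circ,\qquad \theta_1=\int_0^1S(t)\,dt ,
$$

and estimate the two separately.

For $S^\circ$ we take, at each of the $p$ phases, a smoothly trimmed mean of the $T$ available increments. We then select a weighted Fourier estimator by unbiased risk estimation. Trimming bounds the effect of each impulse. The renewal epochs spread these effects almost evenly over the phases, whatever the sizes are, so that essentially only the level is disturbed.

Several ingredients here are known. Smooth trimming and its linearization go back to Stigler (1973) and Boos (1979). Robust local summaries precede smoothing in Brown, Cai and Zhou (2008) and Du et al. (2018). Jump filtering for drift estimation appears in Gloter, Loukianova and Mai (2018). The selection rule is of the type studied by Cavalier et al. (2002) and in [BBP].

For $\theta_1$ we use the empirical characteristic function, an idea taken from the estimation of a null distribution (Cai and Jin, 2010; Kotekal and Gao, 2024; see also Diakonikolas et al., 2026). Kotekal and Gao consider $n$ Gaussian observations of variance $\sigma^2$, of which $m$ are arbitrarily shifted. For $\sqrt n<m\le n/4$ they find the rate $\sigma^2(m/n)^2/\ln(em^2/n)$, which has the order of our second term. Their lower bound, like ours, matches two characteristic functions on an interval. In our model we need the exact constant, and the shifted observations are not placed independently. We obtain the constant from the triangular wave behind Bernstein's inequality (Boas, 1954), and we handle the dependence by a Poisson approximation.

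### 1.3 Main contributions

Throughout, the jump sizes are independent of the other noise components, the waiting times have a bounded density and an exponential moment, and $T^{1/2}\lesssim p\lesssim T$.

1. For $S^\circ$ we prove a sharp oracle inequality and Pinsker's upper bound, with no condition on the law of $(\zeta_i)$ and no moments of the Lévy process (Theorems 1 and 3).

2. For the whole signal, $\mathbf C_1$–$\mathbf C_3$ can be replaced by one requirement: $\mathbf E(\xi_T/T)^2$ is negligible against Pinsker's risk (Theorem 4(i)). For a fixed noise of this kind with a nonzero Brownian part, the constant involves the Brownian variance only (Corollary 2). The bound in [BBP] involves the total variance.

3. Suppose that the Lévy part is symmetric, that the truncated variance (6) is at most $\varsigma=T^{o(1)}$, and that $\mathbf E(\xi_T/T)^2\le\gamma$, where $\varsigma/T\le\gamma\le\infty$. Then the robust minimax risk on a Sobolev ball of order $k$ is equivalent to
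$$
l_*\Big(\frac{\varsigma}{T}\Big)^{2k/(2k+1)}+\min\Big\{\gamma,\ \frac{\varsigma}{\check\tau^2\,p\ln(e+T/p)}\Big\},
$$
where $l_*$ is Pinsker's constant and $\check\tau$ is the mean waiting time. This risk is attained without knowledge of the ball (Theorem 4(ii)).

These results concern a new estimator. We make no claim about the procedure of [BBP] under our conditions.

### 1.4 Organization of the paper

Section 2 gives the conditions and Section 3 the estimators. The results are stated in Section 4. Section 5 contains the properties of the noise on which they rest, and Section 6 the proofs. Two auxiliary lemmas are placed in the Appendix.

## 2 Main conditions

The noise has the form

$$
\xi_t=\varrho w_t+L_t+z_t,\qquad z_t=\sum_{i=1}^{N_t}\zeta_i,\qquad N_t=\sum_{i\ge1}\mathbf 1_{\{s_i\le t\}} . \tag{3}
$$

Here $\varrho\ge0$, $w$ is a standard Brownian motion, and $L$ is any Lévy process without Gaussian part, with Lévy measure $\Pi$. The epochs are $s_i=\tau_1+\dots+\tau_i$, with $s_0=0$ and i.i.d. positive $\tau_i$. The four objects $w$, $L$, $(\tau_i)$ and $(\zeta_i)$ are independent. *The law of the real sequence $(\zeta_i)$ is arbitrary.*

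The symbol $Q$ stands for $\varrho$, the law of $L$ and the law of $(\zeta_i)$, all of which may depend on $T$. The law of $\tau_1$ is fixed. We write $\check\tau=\mathbf E\tau_1$ and $\mu=1/\check\tau$, and impose two conditions.

$\mathbf A_1$) *The variable $\tau_1$ has a bounded density $g$, and $\mathbf Ee^{\beta\tau_1}<\infty$ for some $\beta>0$.*

$\mathbf A_2$) *The frequency satisfies $p\ge4$ and $c_0\sqrt T\le p\le T/c_0$ for some fixed $c_0>0$.*

Let $\rho=\sum_{m\ge1}g^{*m}$ be the renewal density and $\Upsilon=\rho-\mu$. By Lemma 3 in the Appendix, $\mathbf A_1$ implies that for some $\beta_0>0$

$$
\rho_*=\sup\rho<\infty,\qquad \int_0^\infty\Upsilon^2(x)e^{\beta_0x}dx<\infty . \tag{4}
$$

The factorial moment density of order $m$ of the epochs, at $x_1<\dots<x_m$, is

$$
\rho(x_1)\rho(x_2-x_1)\cdots\rho(x_m-x_{m-1})\le\rho_*^m . \tag{5}
$$

We measure the noise by the truncated variance

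$$
\sigma_Q=\varrho^2+\int\min(x^2,p^{-1/2})\,\Pi(dx). \tag{6}
$$

It is always finite and does not involve $z$. Let $\varsigma=\varsigma_T>0$ and $\gamma=\gamma_T$ satisfy

$$
\lim_{T\to\infty}\frac{\ln\varsigma}{\ln T}=0,\qquad \frac\varsigma T\le\gamma\le\infty . \tag{7}
$$

The family $\mathcal Q_T$ consists of all $Q$ for which

$$
\sigma_Q\le\varsigma,\qquad \mathbf E_Q\,\xi_T^2\le\gamma T^2 . \tag{8}
$$

The second restriction is void when $\gamma=\infty$. We denote by $\mathcal Q_T^s$ the subfamily in which $L$ and $-L$ have the same law.

**Remark 1.** The setting of [BBP] is a special case of ours. Its conditions $\mathbf H_3$ and $\mathbf H_4$ imply $\mathbf A_1$, and its condition $\mathbf H_5$ implies $\mathbf A_2$ for large $T$. Its noise is $\varrho_1w+\varrho_2L+\varrho_3z$ with normalized components and $\varrho_1^2+\varrho_2^2+\varrho_3^2/\check\tau\le\varsigma$. Such a noise has $\sigma_Q\le\varrho_1^2+\varrho_2^2$ and $\mathbf E\xi_T^2=(\varrho_1^2+\varrho_2^2)T+\varrho_3^2\mathbf EN_T$. It therefore belongs to $\mathcal Q_T$ with $\gamma=(1+\check\tau\rho_*)\varsigma/T$.

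**Remark 2.** Conditions $\mathbf C_1$–$\mathbf C_3$ do not control the correlations of the squares $\zeta_i^2$. Take $\zeta_i=\mathsf s\,\mathsf g_i$, where the $\mathsf g_i$ are i.i.d. standard normal and $\mathsf s$ is independent of them and uniform on $\{0,\sqrt2\}$. These sizes satisfy $\mathbf C_1$–$\mathbf C_3$. If $S=0$ and $\xi=z$, all the data vanish with probability $1/2$, and so does the variance estimator of [BBP]. That estimator is then inconsistent, contrary to Proposition 1 of [BBP]. Our proofs use no result from that paper.

Below, $C$ denotes constants depending only on $g$ and $c_0$. In asymptotic arguments they may also depend on the fixed parameters $k$, $r$ and $\epsilon$. Terms $o(1)$ are uniform in $S$ and $Q$ over the sets considered. The Euclidean norm is $|\cdot|$, and $[x]$ is the integer part of $x$.

## 3 Model selection

Let $\phi_1=1$, and for $j\ge2$ let $\phi_j(t)$ be $\sqrt2\cos(2\pi[j/2]t)$ or $\sqrt2\sin(2\pi[j/2]t)$ according as $j$ is even or odd. For $1\le j\le p$, let $\psi_j$ be the step function equal to $\phi_j(t_l)$ on $(t_{l-1},t_l]$. When $p$ is even, divide $\psi_p$ by $\sqrt2$. The $\psi_j$ form an orthonormal basis of the step functions on this grid, and $|\psi_j|\le\sqrt2$. Put $\bar\theta_j=(S,\psi_j)$.

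Set $\alpha=1/(6+\ln T)$. Let $H$ be the distribution function on $[0,1]$ whose continuous density $H'$ is zero outside $[\alpha,1-\alpha]$, equals $1/(1-3\alpha)$ on $[2\alpha,1-2\alpha]$, and is linear in between. The smoothly trimmed mean of a distribution function $G$ is

$$
\mathbf M(G)=\int x\,dH(G(x)).
$$

We call $(m+t_{l-1},m+t_l]$, $0\le m<T$, the cells of phase $l$. Let $\widehat G_l$ be the empirical distribution function of the increments of $y$ over these $T$ cells. Define

$$
\widehat\theta_j=\sum_{l=1}^p\psi_j(t_l)\,\mathbf M(\widehat G_l),\qquad 2\le j\le p .
$$

Let $p_*=[p/2]$, and let $\Lambda$ be a finite set of $m_*$ vectors $\lambda=(\lambda_j)_{2\le j\le p_*}$ with entries in $[0,1]$. The weighted estimators, the variance estimator and the cost function are

$$
\widehat S_\lambda=\sum_{j=2}^{p_*}\lambda_j\widehat\theta_j\psi_j,\qquad 
\widehat v=\frac1{p-p_*}\sum_{j=p_*+1}^p\widehat\theta_j^{\,2},\qquad
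J(\lambda)=\sum_{j=2}^{p_*}\big((\lambda_j^2-2\lambda_j)\widehat\theta_j^{\,2}+2\widehat v\lambda_j\big).
$$

With $\widehat\lambda$ a minimizer of $J$ on $\Lambda$, we estimate $S^\circ$ by

$$
\widehat S^\circ=\text{the projection of }\widehat S_{\widehat\lambda}\text{ onto the ball }\{\|f\|\le T\}. \tag{9}
$$

This function has zero mean.

For the level we have two estimators. The first is $y_T/T$. For the second, put

$$
\Phi(u)=\frac1n\sum_{j=1}^ne^{iu(y_{t_j}-y_{t_{j-1}})},\qquad \kappa=\min\Big\{\frac14,\ \sqrt{\frac pT}\,\ln^2T\Big\}.
$$

Let $\widehat u$ be the largest integer $u\in[1,p^{3/5}]$ with $|\Phi(u)|\ge\kappa$, and set

$$
\widetilde\theta_1=\frac p{\widehat u}\,\arg\Phi(\widehat u),\qquad \arg\in(-\pi,\pi]. \tag{10}
$$

If no such integer exists, set $\widetilde\theta_1=0$. The two estimators of $S$ are

$$
\widehat S_*=\frac{y_T}T+\widehat S^\circ,\qquad \widetilde S_*=\widetilde\theta_1+\widehat S^\circ . \tag{11}
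$$

## 4 Main results

### 4.1 Oracle inequality

Our benchmark is the risk that the weights $\lambda$ would give for $S^\circ$ in Gaussian white noise of intensity $\sigma_Q$:

$$
\mathbf r_Q(\lambda,S)=\Big\|S^\circ-\sum_{j=2}^{p_*}\lambda_j\bar\theta_j\psi_j\Big\|^2+\frac{\sigma_Q|\lambda|^2}T .
$$

We also need the approximation error $\mathbf a_p(S)=\|S^\circ-\sum_{j=2}^{p_*}\bar\theta_j\psi_j\|^2$.

**Theorem 1.** *Assume $\mathbf A_1$ and $\mathbf A_2$. There is a constant $c^*$, depending only on $g$ and $c_0$, with the following property. For all $T\ge2$, all $Q$ with $8\sigma_Q\le\alpha\sqrt p$, all $S$ with $\|S\|\le T$ and all $0<\delta\le1$,*

$$
\mathbf E_{Q,S}\|\widehat S^\circ-S^\circ\|^2\le\frac{1+\delta}{(1-3\alpha)^2}\min_{\lambda\in\Lambda}\mathbf r_Q(\lambda,S)+\frac{c^*}\delta\Big(\frac{\sigma_Q(m_*+\ln^3T)}T+\mathbf a_p(S)+\frac1{T^2}\Big).
$$

**Remark 3.** For continuously differentiable periodic $S$ we have $\mathbf a_p(S)\le C\|\dot S\|^2/T$; see (24). Under the conditions of [BBP], each linear Fourier estimator has variance at least $(\varrho_1^2+\varrho_2^2)/T\ge\sigma_Q/T$. Hence $\mathbf r_Q(\lambda,S)$ does not exceed the risk of the weighted least squares estimator with the same weights. The term $y_T/T$ adds $O(\varsigma/T)$. So for $m_*=T^{o(1)}$, the estimator $\widehat S_*$ satisfies an inequality of the type of Theorem 3 in [BBP], with a benchmark that is no larger.

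For the efficiency results we use the following Pinsker weights, with integers $k$ and $i$:

$$
\lambda_j=\Big(1-\Big(\frac{j-1}{\omega}\Big)^k\Big)_+,\qquad 1\le k\le\alpha^{-1},\quad \omega=(1+\alpha)^i,\quad 0\le i\le\alpha^{-2}. \tag{12}
$$

Then $m_*\le C\ln^3T$, and the estimators (11) depend only on the data, $p$ and $T$.

### 4.2 Robust asymptotic efficiency

Fix an integer $k\ge1$ and $r>0$. Let $W_{r,k}$ be the set of 1-periodic, $k$ times continuously differentiable $f$ with $\sum_{j=0}^k\|f^{(j)}\|^2\le r$. Pinsker's constant is

$$
l_*=l_*(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac k{(k+1)\pi}\Big)^{2k/(2k+1)} .
$$

Put

$$
\mathcal P_T=l_*\Big(\frac\varsigma T\Big)^{2k/(2k+1)},\qquad \mathcal B_T=\frac{\varsigma}{\check\tau^2\,p\ln(e+T/p)} .
$$

For a family $\mathcal Q$, the robust minimax risk is

$$
\mathcal R_T^*(\mathcal Q)=\inf_{\widetilde S}\ \sup_{S\in W_{r,k}}\ \sup_{Q\in\mathcal Q}\mathcal R_Q(\widetilde S,S),
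$$

where the infimum is over all estimators based on the data (2). We begin with the lower bounds.

**Theorem 2.** *Assume $\mathbf A_1$, $\mathbf A_2$ and (7). Then*

$$
\mathcal R_T^*(\mathcal Q_T^s)\ge(1+o(1))\big(\mathcal P_T+\min\{\gamma,\mathcal B_T\}\big).
$$

*If $\gamma\to0$, then also $\mathcal R_T^*(\mathcal Q_T)\ge(1+o(1))(\mathcal P_T+\gamma)$. The latter bound remains true for estimators that use the whole path $(y_t)_{0\le t\le T}$.*

The upper bounds for the two parts of the signal do not use the second restriction in (8).

**Theorem 3.** *Assume $\mathbf A_1$, $\mathbf A_2$ and (7), and use the weights (12). The following bounds hold uniformly over $S\in W_{r,k}$.*

*(i) Uniformly over all $Q$ with $\sigma_Q\le\varsigma$,*

$$
\mathbf E_{Q,S}\|\widehat S^\circ-S^\circ\|^2\le(1+o(1))\,\mathcal P_T .
$$

*(ii) Uniformly over all $Q$ with $\sigma_Q\le\varsigma$ and symmetric $L$,*

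$$
\mathbf E_{Q,S}(\widetilde\theta_1-\theta_1)^2\le(1+o(1))\,\mathcal B_T+o(\mathcal P_T).
$$

The errors of the level and of the centred part are orthogonal, and $y_T/T-\theta_1=\xi_T/T$. Theorems 2 and 3 therefore give our main result.

**Theorem 4.** *Assume $\mathbf A_1$, $\mathbf A_2$ and (7), and use the weights (12). For every $k\ge1$ and $r>0$ the following holds as $T\to\infty$.*

*(i) If $\gamma\to0$, then $\mathcal R_T^*(\mathcal Q_T)\sim\mathcal P_T+\gamma$, and $\widehat S_*$ is asymptotically minimax. In particular, $\widehat S_*$ attains Pinsker's bound on $\mathcal Q_T$ whenever $\gamma=o(\mathcal P_T)$.*

*(ii) For every $\gamma$ allowed by (7), including $\gamma=\infty$,*

$$
\mathcal R_T^*(\mathcal Q_T^s)\sim\mathcal P_T+\min\{\gamma,\mathcal B_T\}.
$$

*The estimator equal to $\widehat S_*$ when $\gamma\le\mathcal B_T$, and to $\widetilde S_*$ otherwise, is asymptotically minimax.*

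By Remark 1, part (i) gives the adaptive efficiency stated in Theorem 6 of [BBP], on a larger noise family and for lower frequencies. Part (ii) shows exactly when all restrictions on the jump sizes can be dropped at no cost.

**Corollary 1.** *Assume $\mathbf A_1$ and $\mathbf A_2$. Let $\varsigma$ be constant and $\gamma=\infty$. Then $\mathcal R_T^*(\mathcal Q_T^s)\sim\mathcal P_T$ if and only if*

$$
\frac{p\ln T}{T^{2k/(2k+1)}}\to\infty .
$$

For example, let $p\asymp T^{5/6}$. Then Pinsker's bound persists for $k=1,2$, while for every $k\ge3$ the minimax risk is equivalent to $6\varsigma/(\check\tau^2p\ln T)$.

The estimator $\widehat S_*$ is also efficient for individual noise distributions.

**Corollary 2.** *Assume $\mathbf A_1$ and $\mathbf A_2$, and use the weights (12). Let $Q$ not depend on $T$, with $\varrho>0$ and $\mathbf E_Q\xi_T^2=o(T^{(2k+2)/(2k+1)})$. Then*

$$
\sup_{S\in W_{r,k}}\mathcal R_Q(\widehat S_*,S)\sim\mathcal R_T^*(\{Q\})\sim l_*\Big(\frac{\varrho^2}T\Big)^{2k/(2k+1)} .
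$$

This applies to every fixed noise of [BBP] with $\varrho_1\neq0$, and it replaces $\varrho_1^2+\varrho_2^2+\varrho_3^2/\check\tau$ by $\varrho_1^2$ in the bound. It also covers long memory. Suppose that $L$ is centred and square integrable, and that $|\mathbf E\zeta_i\zeta_j|=O((1+|i-j|)^{-d})$ with $2k/(2k+1)<d<1$. Then $\mathbf E\xi_T^2=O(T^{2-d})$, which is enough.

**Remark 4.** The lower bound with $\mathcal B_T$ is proved with i.i.d. jump sizes that have all moments and a small nonzero mean. So the second term does not come from heavy tails. The construction also uses a symmetric Lévy part depending on $T$. We do not claim that the constant in $\mathcal B_T$ is optimal when $L=0$ is known.

### 4.3 Big data analysis

Let $S=\sum_{j\ge1}\beta_ju_j$, where $(u_j)$ is an orthonormal basis of $L_2[0,1]$. Estimators of $S$ and of $\beta$ correspond through $\widetilde\beta_j=(u_j,\widetilde S)$, and $|\widetilde\beta-\beta|^2=\|\widetilde S-S\|^2$. This yields the following statement.

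**Corollary 3.** *Under the conditions of Theorem 4, both of its conclusions hold for the estimation of $\beta$ with loss $|\widetilde\beta-\beta|^2$ over $\{\beta:\sum_j\beta_ju_j\in W_{r,k}\}$.*

Neither sparsity nor the number of nonzero parameters enters this result.

## 5 Properties of the generalized semi-Markov noise

### 5.1 Two properties of the renewal epochs

The first lemma takes the place of the correlation conditions on the jump sizes. Its proof is a martingale approximation in the manner of Gordin (1969).

**Lemma 1.** *Assume $\mathbf A_1$. Let $h$ be a measurable 1-periodic function with values in a Euclidean space, with $|h|\le1$ and $\int_0^1h=0$. For any nonrandom numbers $a_i\in[-1,1]$ and any $T\ge1$,*

$$
\mathbf E\Big|\sum_{i=1}^{N_T}a_ih(s_i)\Big|^2\le CT,
$$

*where $C$ depends only on $g$.*

**Proof.** Let $g_m$ be the density of $s_m$ modulo 1. The function $g_1=\sum_{i\ge0}g(\cdot+i)$ lies in $L_2[0,1]$, because $\|g(\cdot+i)\|^2\le\sup g\cdot\mathbf P(\tau_1\ge i)$. Since $\tau_1$ has a density, $q_0=\sup_{j\in\mathbb Z\setminus\{0\}}|\mathbf Ee^{2\pi ij\tau_1}|<1$. By Parseval's identity, for all $t$ and all $m\ge1$,

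$$
|\mathbf Eh(t+s_m)|\le\|g_m-1\|\le q_0^{m-1}\|g_1\| .
$$

Hence the functions $f_i(t)=\sum_{m\ge0}a_{i+m}\mathbf Eh(t+s_m)$ are bounded by $C$. They satisfy $a_ih(t)=f_i(t)-\mathbf Ef_{i+1}(t+\tau_1)$. Put

$$
M_{i+1}=f_{i+1}(s_{i+1})-\mathbf E\big(f_{i+1}(s_{i+1})\mid\tau_1,\dots,\tau_i\big).
$$

Then

$$
\sum_{i=1}^{N_T}a_ih(s_i)=f_1(s_1)-f_{N_T+1}(s_{N_T+1})+\sum_{i\ge1}\mathbf 1_{\{s_i\le T\}}M_{i+1}.
$$

The last sum consists of bounded martingale differences. Its second moment is at most $C\,\mathbf EN_T\le C\rho_*T$. ∎

The second lemma shows that an intense Poisson stream conceals the dependence between the epochs.

**Lemma 2.** *Assume $\mathbf A_1$. Let $\mathsf P$ be the law on $[0,T]$ of the superposition of $(s_i)$ and an independent Poisson process of intensity $\nu$. Let $\mathsf P_0$ be the Poisson law of intensity $\nu_1=\nu+\mu$ on $[0,T]$. If $T\to\infty$ and $T/\nu^2\to0$, then the total variation distance between $\mathsf P$ and $\mathsf P_0$ tends to zero.*

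**Proof.** For $0=x_0<x_1<\dots<x_m\le T$ define

$$
c_m(x)=\sum_{A\subset\{1,\dots,m\}}(-\mu)^{m-\operatorname{card}A}\prod_{j\in A}\rho(x_j-x_{j^-}),
$$

where $j^-$ is the predecessor of $j$ in $A\cup\{0\}$. Write $\int_<$ for the integral over this simplex. For measurable $h:[0,T]\to(-1,0]$, let $F_h$ be the product of $1+h(x)$ over the points $x$ of a configuration. Expand the generating functional of $(s_i)$ by (5) and multiply by the series of $e^{-\mu\int h}$. This gives

$$
\int F_h\,d\mathsf P=e^{\nu_1\int h}\Big(1+\sum_{m\ge1}\int_<c_m(x)\prod_{j=1}^mh(x_j)\,dx\Big). \tag{13}
$$

We first bound

$$
\Sigma=1+\sum_{m\ge1}\nu_1^{-m}\int_<c_m^2 .
$$

Substitute $\rho=\mu+\Upsilon$ in $c_m$ and expand, which produces $3^m$ terms. In a given term, call the interval of indices $[j^-,j]$ an *arc* if $\Upsilon$ is chosen in the factor with index $j$. Distinct arcs have disjoint interiors.

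Group the terms by their set $\mathcal E$ of arcs. An index $j\ge1$ that lies in no arc contributes $\mu$ if $j\in A$ and $-\mu$ if $j\notin A$, and this choice affects no other factor. So a group cancels unless its arcs cover $\{1,\dots,m\}$, and in that case it has one term. By the Cauchy–Schwarz inequality,

$$
c_m^2\le3^m\sum_{\mathcal E\text{ covering}}\mu^{2(m-\operatorname{card}\mathcal E)}\prod_{[i,j]\in\mathcal E}\Upsilon^2(x_j-x_i).
$$

Put $\varkappa=3/\nu_1$. In the resulting bound for $\Sigma$, the right end of each arc carries the weight $\varkappa\Upsilon^2$, and every other index $j\ge1$ carries $\varkappa\mu^2$. Fix the left end of an arc, integrate over its other points, and sum over the number of its interior points. The result is at most

$$
a=\varkappa\int_0^\infty\Upsilon^2(x)e^{\varkappa\mu^2x}dx .
$$

By (4), $a\le C/\nu$ for large $\nu$.

A covering splits into maximal chains of arcs joined end to end. One chain, possibly empty, starts at index 0, and these chains contribute at most $1/(1-a)$. Suppose that there are $i$ further chains. Each contributes at most $\varkappa\mu^2a/(1-a)$, and their ordered starting points range over a set of volume $T^i/i!$. Summing over $i$, we get

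$$
1\le\Sigma\le\frac1{1-a}\exp\Big(\frac{\varkappa\mu^2aT}{1-a}\Big)\le\exp\Big(\frac C\nu+\frac{CT}{\nu^2}\Big)\to1 .
$$

Now let $I_m$ be the multiple Wiener–Itô integrals under $\mathsf P_0$. We use two standard facts (Last and Penrose, 2017, Chapters 12 and 18). First, these integrals are centred, those of different orders are orthogonal, and $\mathbf E_0I_m(f)I_m(f')=m!\,\nu_1^m\int_{[0,T]^m}ff'$ for symmetric $f,f'$. Second,

$$
e^{-\nu_1\int h}F_h=1+\sum_{m\ge1}\frac{I_m(h^{\otimes m})}{m!}.
$$

Extend $c_m$ symmetrically and set $D=1+\sum_{m\ge1}\nu_1^{-m}I_m(c_m)/m!$. Then $\mathbf E_0D^2=\Sigma$, and $\mathbf E_0DF_h$ equals the right side of (13). The functions $F_h$ form a multiplicative class that contains 1 and generates the $\sigma$-field, so they determine finite signed measures. Therefore $D=d\mathsf P/d\mathsf P_0$, and $\mathbf E_0|D-1|\le\sqrt{\Sigma-1}\to0$. ∎

### 5.2 The trimmed Fourier coefficients

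**Proposition 1.** *Assume $\mathbf A_1$, $\mathbf A_2$, $T\ge2$ and $8\sigma_Q\le\alpha\sqrt p$. There are an event $\Gamma$ with $\mathbf P(\Gamma^c)\le CT^{-4}$ and random vectors $\eta$ and $d$ such that on $\Gamma$*

$$
\widehat\theta_j=\bar\theta_j+\eta_j+d_j,\qquad 2\le j\le p .
$$

*The $\eta_j$ are centred and uncorrelated with a common variance $v$. Moreover, for every nonrandom vector $x$,*

$$
v\le\frac{\sigma_Q}{(1-3\alpha)^2T},\qquad 
\mathbf E\Big(\sum_jx_j(\eta_j^2-v)\Big)^2\le\frac{C\sigma_Q}T\,v|x|^2,\qquad 
\mathbf E|d|^2\le\frac{C\sigma_Q}{\alpha^3T}. \tag{14}
$$

**Proof.** Let $V_{l,m}$ and $Z_{l,m}$ be the increments of $\varrho w+L$ and of $z$ over the cell $(m+t_{l-1},m+t_l]$. The $V_{l,m}$ are i.i.d. copies of a variable $V$ with distribution function $F$. Let $G_l$ be the empirical distribution function of $(V_{l,m}+Z_{l,m})_{0\le m<T}$. Since $\mathbf M$ is translation equivariant,

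$$
\widehat\theta_j=\bar\theta_j+\sum_{l=1}^p\psi_j(t_l)\mathbf M(G_l). \tag{15}
$$

*Step 1: the influence function.* Remove from $V$ the jumps of modulus larger than $p^{-1/4}$. This changes $V$ with probability at most $\Pi(|x|>p^{-1/4})/p$. The remaining variable has a finite mean $c$ and variance $(\varrho^2+\int_{|x|\le p^{-1/4}}x^2\Pi(dx))/p$. Hence

$$
\mathbf E\min\{(V-c)^2,p^{-1/2}\}\le\sigma_Q/p . \tag{16}
$$

Put $R=\sqrt{8\sigma_Q/(\alpha p)}$ and $\mathcal I=[c-R/2,c+R/2]$. By assumption $R^2\le p^{-1/2}$, so (16) gives $\mathbf P(V\notin\mathcal I)\le\alpha/2$. Thus $H'(F(x))=0$ outside $\mathcal I$. Define

$$
\chi(y)=\int H'(F(x))\big(F(x)-\mathbf 1_{\{y\le x\}}\big)dx .
$$

Then $\mathbf E\chi(V)=0$, $|\chi|\le2R$, and $|\chi(y)-\chi(c)|\le\min\{|y-c|,R\}/(1-3\alpha)$. By (16),

$$
\mathbf E\chi^2(V)\le\mathbf E(\chi(V)-\chi(c))^2\le\frac{\sigma_Q}{(1-3\alpha)^2p}. \tag{17}
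$$

*Step 2: linearization.* Let $K_l$ be the number of epochs in the cells of phase $l$, and let $\Delta_l=\sup_x|G_l(x)-F(x)|$. Then $\Delta_l\le\Delta_l^0+K_l/T$, where $\Delta_l^0$ is the same distance for the sample $(V_{l,m})_m$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbf P(\Delta_l^0>x)\le2e^{-2Tx^2}$. By (5) and $T/p\ge c_0$, we have $\mathbf EK_l^i\le C_i(T/p)^i$ for each integer $i\ge1$. Since $p\ge c_0\sqrt T$, it follows that

$$
\mathbf E\Delta_l^i\le C_iT^{-i/2}. \tag{18}
$$

Let $\Gamma=\{\max_l\Delta_l\le\alpha/2\}$. Markov's inequality with $i=12$ gives $\mathbf P(\Gamma^c)\le CT^{-4}$.

On $\Gamma$ we have $H(G_l)=H(F)$ outside $\mathcal I$. The function $H'$ is Lipschitz with constant $2/\alpha$. Therefore, on $\Gamma$,

$$
\mathbf M(G_l)-\mathbf M(F)=\int_{\mathcal I}\big(H(F)-H(G_l)\big)dx=\frac1T\sum_m\chi(V_{l,m}+Z_{l,m})+\varpi_l,\qquad|\varpi_l|\le\frac{R\Delta_l^2}\alpha .
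$$

Set $\varpi_l=0$ off $\Gamma$, and put $D_l=\sum_m(\chi(V_{l,m}+Z_{l,m})-\chi(V_{l,m}))$. For $j\ge2$ we have $\sum_l\psi_j(t_l)=0$, so $\mathbf M(F)$ drops out of (15). The required representation holds with

$$
\eta_j=\frac1T\sum_{l,m}\psi_j(t_l)\chi(V_{l,m}),\qquad d_j=\sum_l\psi_j(t_l)\Big(\frac{D_l}T+\varpi_l\Big).
$$

*Step 3: the vector $\eta$.* By orthonormality, the $\eta_j$ are uncorrelated with variance $v=p\,\mathbf E\chi^2(V)/T$. So (17) gives the first bound in (14).

The sum $\sum_jx_j\eta_j^2$ is a quadratic form in the $n$ independent centred variables $\chi(V_{l,m})$. Its matrix has squared Frobenius norm $(p/T)^2|x|^2$, and its diagonal entries are at most $2\sqrt p\,|x|/T^2$ in modulus. Its variance is therefore at most

$$
2v^2|x|^2+\frac{4np|x|^2}{T^4}\,\mathbf E\chi^4(V)\le\Big(2v+\frac{16pR^2}{T^2}\Big)v|x|^2 .
$$

This gives the second bound in (14).

*Step 4: the vector $d$.* For a vector in $\mathbb R^p$, let the superscript $\circ$ denote subtraction of the mean of its coordinates. By Parseval's identity,

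$$
|d|^2\le\frac{2p}{T^2}|D^\circ|^2+2p|\varpi|^2 .
$$

By (18) and $p\le T/c_0$,

$$
p\,\mathbf E|\varpi|^2\le\frac{Cp^2R^2}{\alpha^2T^2}\le\frac{C\sigma_Q}{\alpha^3T}.
$$

It remains to prove that

$$
\mathbf E|D^\circ|^2\le CR^2T. \tag{19}
$$

Let $\bar\chi(x)=\mathbf E\chi(V+x)$, so that $\bar\chi(0)=0$ and $|\bar\chi|\le2R$. Write $D=D^{(1)}+D^{(2)}+D^{(3)}$, where

$$
D_l^{(1)}=D_l-\sum_m\bar\chi(Z_{l,m}),\qquad D_l^{(2)}=\sum_{i=1}^{N_T}\bar\chi(\zeta_i)\,\mathbf 1_{\{s_i\text{ has phase }l\}} .
$$

Given $N$ and $(\zeta_i)$, the terms of $D_l^{(1)}$ are independent, centred and bounded by $6R$, and they vanish on cells with no epoch. Hence $\mathbf E|D^{(1)}|^2\le36R^2\mathbf EN_T\le CR^2T$.

Next, $(D^{(2)})^\circ=\sum_{i\le N_T}\bar\chi(\zeta_i)h(s_i)$, where $h(t)=\mathbf e_l^\circ$ when $t$ has phase $l$, and $\mathbf e_l$ is the $l$th unit vector. Condition on $(\zeta_i)$, which is independent of $N$, and apply Lemma 1. This gives $\mathbf E|(D^{(2)})^\circ|^2\le CR^2T$.

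Only cells with $i\ge2$ epochs contribute to $D^{(3)}$, each at most $2R(i+1)\le6R\binom i2$. So $|D_l^{(3)}|\le6RP_l$, where $P_l$ counts the pairs of epochs lying in a common cell of phase $l$. Two such pairs coincide, share one epoch, or are disjoint. By (5),

$$
\mathbf EP_l^2\le C(Tp^{-2}+Tp^{-3}+T^2p^{-4}).
$$

Thus $\sum_l\mathbf EP_l^2\le CT$ by $\mathbf A_2$, and (19) follows. ∎

### 5.3 Two indistinguishable levels

**Proposition 2.** *Assume $\mathbf A_1$ and $\mathbf A_2$, and let $T\to\infty$ along a sequence on which $T/p\to\infty$. Fix $0<\epsilon<1/2$, and let $0<b=b_T\le(1-\epsilon)^2\sqrt{\mathcal B_T}$. There are distributions $Q_+$ and $Q_-$, with $\varrho^2=(1-\epsilon)\varsigma$ and symmetric $L$, such that for large $T$*

$$
\sigma_{Q_\pm}\le\varsigma,\qquad \mathbf E_{Q_\pm}\xi_T^2\le\varsigma T+(1+o(1))b^2T^2 . \tag{20}
$$

*Moreover, the total variation distance between the law of $(bt_j+\xi_{t_j})_{j\le n}$ under $Q_+$ and the law of $(-bt_j+\xi_{t_j})_{j\le n}$ under $Q_-$ tends to zero.*

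**Proof.** *Step 1: construction.* Put $\ell=\ln(e+T/p)$ and $\nu=p\sqrt\ell$. By Lemma 4 there is a variable $X$ with all moments finite such that

$$
\mathbf EX=1,\qquad \mathbf E\sin(uX)=u\quad\text{for }|u|\le1-\epsilon . \tag{21}
$$

Let $Y$ have density proportional to $(1+x^{10})^{-1}$, and put $\epsilon_0=\epsilon/(2\mathbf EY^2)$.

Under $Q_\pm$, let the $\zeta_i$ be i.i.d. copies of $\mp bX/\mu$. Under both distributions, let $L$ be the sum of three independent compound Poisson processes. The first has intensity $\epsilon_0p$ and jumps distributed as $\varrho Y/\sqrt p$. The other two have intensity $\nu$ and jumps distributed as $bX/\mu$ and $-bX/\mu$ respectively.

Then $L$ is symmetric and

$$
\int x^2\,\Pi(dx)=\frac{\epsilon\varrho^2}2+\frac{2\nu b^2\mathbf EX^2}{\mu^2}\le\frac{\epsilon\varsigma}2+\frac{C\varsigma}{\sqrt\ell}.
$$

Also $\mathbf Ez_T^2=(b/\mu)^2(\mathbf EN_T^2+\mathbf EN_T\operatorname{Var}X)\sim b^2T^2$. Here we used that $N_T/T\to\mu$ almost surely, with bounded fourth moments by (5). This proves (20).

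*Step 2: reduction to independent increments.* Under $Q_\pm$, the process $z$ and one of the last two compound Poisson processes have the same jump law. Their sum is obtained by attaching i.i.d. marks to the superposition in Lemma 2. By $\mathbf A_2$, $T/\nu^2\le C/\ell\to0$. So, at a cost $o(1)$ in total variation, we may replace $N$ by a Poisson process of intensity $\mu$ under both distributions.

The $n$ increments of $\pm bt+\xi_t$ are then i.i.d. Multiply them by $\sqrt p/\varrho$, and put $a=b\sqrt p/(\mu\varrho)$. The rescaled increments have densities $f_\pm$ with characteristic functions

$$
\varphi_\pm(u)=\exp\big(-u^2/2-A(u)\pm i\vartheta(u)\big),
$$

where

$$
A(u)=\epsilon_0\mathbf E(1-\cos uY)+\frac{2\nu+\mu}p\,\mathbf E(1-\cos auX),\qquad \vartheta(u)=\frac\mu p\big(au-\mathbf E\sin auX\big).
$$

*Step 3: comparison of the densities.* The bound on $b$ gives $a^2\le(1-\epsilon)^3/\ell$. By (21), $\vartheta$ vanishes on $[-\Omega,\Omega]$, where $\Omega^2=(1+\epsilon)\ell$.

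We have $a\le1$ and $(2\nu+\mu)a^2/p\to0$. Hence $A\ge0$, $|A'(u)|\le C|u|$, and the derivatives of $A$ of orders 2 to 5 are bounded by $C$. Likewise $|\vartheta(u)|\le C|u|/p$, and the derivatives of $\vartheta$ of orders 1 to 5 are bounded by $C/p$. It follows that

$$
\varphi_+-\varphi_-=2i\,e^{-u^2/2-A}\sin\vartheta
$$

and its fifth derivative vanish on $[-\Omega,\Omega]$, and are bounded everywhere by $Cp^{-1}(1+|u|)^6e^{-u^2/2}$.

With probability $\epsilon_0e^{-\epsilon_0}$, the first compound Poisson process has exactly one jump in a given cell. The rest of the rescaled increment is independent of that process, is centred, and has variance at most 2 for large $T$. So the rest lies in $[-2,2]$ with probability at least $1/2$. This gives $f_-(x)\ge C^{-1}(1+x^{10})^{-1}$. By Plancherel's theorem,

$$
\mathsf d:=\int\frac{(f_+-f_-)^2}{f_-}\le C\int(1+x^{10})(f_+-f_-)^2dx\le\frac C{p^2}\int_\Omega^\infty u^{12}e^{-u^2}du\le\frac{C\ell^6e^{-(1+\epsilon)\ell}}{p^2}.
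$$

Since $n/p^2=T/p\le e^\ell$, we get $n\mathsf d\to0$. The total variation distance between the two product laws is at most $\frac12((1+\mathsf d)^n-1)^{1/2}$, which tends to zero. ∎

## 6 Proofs

### 6.1 Proof of Theorem 1

Vectors are indexed by $2\le j\le p$, products of vectors are taken coordinatewise, and $\lambda_j=0$ for $j>p_*$. With the notation of Proposition 1, put

$$
\theta'_j=\bar\theta_j\mathbf 1_{\{j\le p_*\}},\qquad d'_j=d_j+\bar\theta_j\mathbf 1_{\{j>p_*\}},\qquad e=\eta+d' .
$$

Then $\widehat\theta=\theta'+e$ on $\Gamma$, and $\mathbf E|d'|^2\le2\mathbf E|d|^2+2\mathbf a_p(S)$ by Bessel's inequality. Define

$$
\operatorname{Err}(\lambda)=|\lambda\widehat\theta-\theta'|^2,\qquad \mathsf r(\lambda)=|(1-\lambda)\theta'|^2+v|\lambda|^2 .
$$

By orthogonality and (14),

$$
\|\widehat S_\lambda-S^\circ\|^2=\operatorname{Err}(\lambda)+\mathbf a_p(S),\qquad \mathsf r(\lambda)\le\frac{\mathbf r_Q(\lambda,S)}{(1-3\alpha)^2}. \tag{22}
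$$

Let $\widetilde\lambda_j=\lambda_j$ for $j\le p_*$, and $\widetilde\lambda_j=-(p-p_*)^{-1}\sum_i\lambda_i$ for $j>p_*$. Then $\sum_j\widetilde\lambda_j=0$. Since $p-p_*\ge p_*$, we also have $|\widetilde\lambda_j|\le1$ and $|\widetilde\lambda|^2\le2|\lambda|^2$. Put $J_0=|\theta'|^2+2\langle\theta',e\rangle$. On $\Gamma$, direct expansion gives

$$
\begin{aligned}
\operatorname{Err}(\lambda)-\mathsf r(\lambda)&=-2\langle\lambda(1-\lambda)\theta',e\rangle+\sum_j\lambda_j^2(e_j^2-v),\\
\operatorname{Err}(\lambda)-J(\lambda)-J_0&=-2\langle(1-\lambda)\theta',e\rangle+2\sum_j\widetilde\lambda_j(e_j^2-v).
\end{aligned}
$$

Let $0<\epsilon\le1$, and read $0/0$ as $0$. The two linear terms are of the form $\langle x,e\rangle$ with $|x|^2\le\mathsf r(\lambda)$. For these,

$$
|\langle x,e\rangle|\le\epsilon\,\mathsf r(\lambda)+\frac1\epsilon\Big(\frac{\langle x,\eta\rangle^2}{|x|^2}+|d'|^2\Big).
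$$

The two quadratic terms are of the form $\sum_jx_j(e_j^2-v)$ with $|x_j|\le1$ and $v|x|^2\le2\mathsf r(\lambda)$. Write $B(x)=\sum_jx_j(\eta_j^2-v)$. Then

$$
2\Big|\sum_jx_j\eta_jd'_j\Big|\le\epsilon\big(v|x|^2+B(x^2)\big)+\frac{|d'|^2}\epsilon .
$$

Apply the inequality $|B|\le\epsilon v|x|^2+B^2/(\epsilon v|x|^2)$ to $B(x)$ and to $B(x^2)$. We obtain

$$
\Big|\sum_jx_j(e_j^2-v)\Big|\le6\epsilon\,\mathsf r(\lambda)+\frac1\epsilon\Big(\frac{B^2(x)+B^2(x^2)}{v|x|^2}+2|d'|^2\Big).
$$

By (14), each of the ratios involving $\eta$ has expectation at most $C\sigma_Q/T$. Sum these ratios over $\lambda\in\Lambda$, and rescale $\epsilon$ by an absolute constant. This produces a random variable $U\ge0$ with

$$
\mathbf EU\le C\Big(\frac{\sigma_Q(m_*+\ln^3T)}T+\mathbf a_p(S)\Big)
$$

such that on $\Gamma$, for all $\lambda\in\Lambda$ and $0<\epsilon\le1$,

$$
|\operatorname{Err}(\lambda)-\mathsf r(\lambda)|+|\operatorname{Err}(\lambda)-J(\lambda)-J_0|\le\epsilon\,\mathsf r(\lambda)+U/\epsilon . \tag{23}
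$$

Since $J(\widehat\lambda)\le J(\lambda)$, inequality (23) gives $(1-\epsilon)\mathsf r(\widehat\lambda)\le(1+\epsilon)\mathsf r(\lambda)+2U/\epsilon$. Take $\epsilon=\delta/5$ and use (23) once more. On $\Gamma$, for every $\lambda\in\Lambda$,

$$
\operatorname{Err}(\widehat\lambda)\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\mathsf r(\lambda)+\frac{CU}\epsilon\le(1+\delta)\,\mathsf r(\lambda)+\frac{CU}\delta .
$$

The projection in (9) does not increase the loss, because $\|S^\circ\|\le T$. Off $\Gamma$ the loss is at most $4T^2$, which contributes at most $CT^{-2}$ to the risk. Taking expectations and using (22) completes the proof. ∎

### 6.2 Proof of Theorem 2

We use the following form of Pinsker's (1980) theorem. In the model $dY_t=f(t)dt+\varepsilon\,dw_t$ on $[0,1]$, the minimax quadratic risk over $W_{r,k}$ is $(1+o(1))l_*(r)\varepsilon^{4k/(2k+1)}$ as $\varepsilon\to0$. The same holds for the subset $W^\circ_{r,k}$ of functions with zero mean, since the mean can be estimated with risk $\varepsilon^2$.

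*A general bound.* Fix $0<\epsilon<1/2$. Let $0\le b=b_T\to0$, and let $Q_\pm$ be two distributions with $\varrho^2=(1-\epsilon)\varsigma$. Suppose that the observations of $\pm bt+\xi_t$ under $Q_\pm$ are at total variation distance $o(1)$. For large $T$, the functions $f\pm b$ belong to $W_{r,k}$ for all $f\in W^\circ_{(1-\epsilon)r,k}$.

Split an estimator as $\widetilde S=\widetilde\theta+\widetilde S^\circ$, with $\widetilde\theta$ its mean. The average of its risks at $(Q_+,f+b)$ and $(Q_-,f-b)$ is

$$
\frac12\sum_\pm\mathbf E_{Q_\pm,f\pm b}\|\widetilde S^\circ-f\|^2+\frac12\sum_\pm\mathbf E_{Q_\pm,f\pm b}(\widetilde\theta\mp b)^2 .
$$

Adding $f$ shifts the data deterministically and does not change the total variation distance. Since $(\widetilde\theta-b)^2+(\widetilde\theta+b)^2\ge2b^2$, the second term is at least $(1-o(1))b^2$, uniformly in $f$.

For the first term, suppose that we observe $\int_0^tf+\varrho w_t$ on $[0,T]$. We can draw a random sign and add an independent copy of $\pm bt+L_t+z_t$. Hence the first term is the risk of a randomized estimator of $f$ in white noise. Randomization does not help, by Jensen's inequality, and the average over the $T$ periods is a sufficient statistic. Pinsker's theorem with $\varepsilon^2=\varrho^2/T$ shows that the supremum of the first term over $f$ is at least $(1-\epsilon-o(1))\mathcal P_T$. Therefore

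$$
\mathcal R_T^*(\{Q_+,Q_-\})\ge(1-\epsilon-o(1))\,\mathcal P_T+(1-o(1))\,b^2 .
$$

*The family $\mathcal Q_T^s$.* Put $\gamma_*=\min\{\gamma,\mathcal B_T\}$, which tends to zero.

For those $T$ with $\gamma_*\le\epsilon\mathcal P_T$, take $b=0$ and $L=z=0$. This distribution lies in $\mathcal Q_T^s$ by (7).

Along the remaining $T$ we have $T/p\to\infty$ and $\varsigma/T=o(\gamma_*)$. Take $b=(1-\epsilon)^2\sqrt{\gamma_*}$ and the distributions of Proposition 2. By (20) they lie in $\mathcal Q_T^s$ for large $T$.

In both cases $\mathcal R_T^*(\mathcal Q_T^s)\ge((1-\epsilon)^4-o(1))(\mathcal P_T+\gamma_*)$. Letting $\epsilon\to0$ proves the first assertion.

*The family $\mathcal Q_T$.* Let $\gamma\to0$. Take $b^2=\gamma-\varsigma/T$, $z=0$, and $L_t=\mp bt$ under $Q_\pm$. Both distributions lie in $\mathcal Q_T$, and the two processes $\pm bt+\xi_t$ have the same law on the whole of $[0,T]$. Since $\varsigma/T=o(\mathcal P_T)$, the general bound gives the second assertion, also for continuous observations. ∎

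### 6.3 Proof of Theorem 3(i)

Let $\theta_j=(S,\phi_j)$, and put

$$
S_1=\sum_{j=2}^{p_*}\theta_j\phi_j,\qquad S_2=\sum_{j=2}^{p_*}\theta_j\psi_j .
$$

Since $2[j/2]\ge j-1$, we have $\|S^\circ-S_1\|\le\|\dot S\|/(\pi p_*)$. The function $S_2$ equals $S_1(t_l)$ on $(t_{l-1},t_l]$, so $\|S_1-S_2\|\le\|\dot S_1\|/p\le\|\dot S\|/p$. By $\mathbf A_2$,

$$
\mathbf a_p(S)\le\|S^\circ-S_2\|^2\le C\|\dot S\|^2/T . \tag{24}
$$

Let $\lambda$ be the vector (12) with parameters $k$ and $\omega$. The map $f\mapsto f-\sum_j\lambda_j(f,\psi_j)\psi_j$ is a contraction of $L_2[0,1]$. The squared norm of the image of $S_2$ is

$$
\sum_{j=2}^{p_*}(1-\lambda_j)^2\theta_j^2\le\sum_{j\ge2}\Big(\frac{j-1}\omega\Big)^{2k}\theta_j^2\le\frac r{(\pi\omega)^{2k}} .
$$

Also $|\lambda|^2\le\omega\int_0^1(1-x^k)^2dx$. Together with (24), this gives

$$
\mathbf r_Q(\lambda,S)\le\Big(\frac{\sqrt r}{(\pi\omega)^k}+\frac C{\sqrt T}\Big)^2+\frac{2k^2}{(k+1)(2k+1)}\,\frac{\varsigma\omega}T .
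$$

For large $T$, the set (12) contains this $k$ together with an $\omega$ within a factor $1+\alpha$ of

$$
\omega_T=\Big(\frac{(k+1)(2k+1)\,r\,T}{k\pi^{2k}\varsigma}\Big)^{1/(2k+1)} .
$$

For this choice, the last bound equals $(1+o(1))\frac k{k+1}\varsigma\omega_T/T=(1+o(1))\mathcal P_T$.

The conditions of Theorem 1 hold for large $T$. Apply it with $\delta=\alpha$. By (7) and (24), its remainder is at most $T^{-1+o(1)}=o(\mathcal P_T)$. ∎

### 6.4 Proof of Theorem 3(ii)

We keep the notation $V$ and $Z_{l,m}$ from Section 5.2. Since $L$ is symmetric,

$$
\varphi(u)=\mathbf Ee^{iuV}=\exp\Big(-\frac{\varrho^2u^2}{2p}-\frac1p\int(1-\cos ux)\,\Pi(dx)\Big)>0 .
$$

For $u\ge2p^{1/4}$ we have $1-\cos ux\le\frac{u^2}2\min(x^2,p^{-1/2})$, and hence

$$
\varphi(u)\ge e^{-\varsigma u^2/(2p)} . \tag{25}
$$

Let $1\le u\le p^{3/5}$, and put $x_l=u\int_{t_{l-1}}^{t_l}S^\circ(t)\,dt$. Then

$$
\mathbf E(\Phi(u)\mid z)=\varphi(u)e^{iu\theta_1/p}\Psi(u),\qquad \Psi(u)=\frac1n\sum_{l,m}e^{i(x_l+uZ_{l,m})} .
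$$

We have $\sum_lx_l=0$. Also $|x_l|\le\sqrt r\,p^{-2/5}$, because $\sup|S^\circ|\le\|\dot S\|$. At most $N_T$ of the $Z_{l,m}$ are nonzero. Therefore

$$
|\Psi(u)-1|\le Cp^{-2/5}+\frac{2N_T}n,\qquad |\operatorname{Im}\Psi(u)|\le Cp^{-6/5}+(1+Cp^{-2/5})\frac{N_T}n . \tag{26}
$$

Fix $0<\epsilon<1$. Let $\Gamma_1$ be the event that $N_T\le(1+\epsilon)\mu T$ and that

$$
|\Phi(u)-\mathbf E(\Phi(u)\mid z)|\le\frac{\ln T}{\sqrt n}\qquad\text{for all integers }1\le u\le p^{3/5}.
$$

By Cramér's bound for the sums $s_i$, the first requirement fails with exponentially small probability. By Hoeffding's inequality given $z$, the second fails with probability at most $4pe^{-(\ln T)^2/4}$. Since $|\widetilde\theta_1|\le\pi p$, the complement of $\Gamma_1$ contributes $O(T^{-2})$ to the risk.

We now work on $\Gamma_1$, for large $T$. Note that $\ln T/\sqrt n=o(\kappa)$. Put

$$
u_0=\Big[\sqrt{2p\,\varsigma^{-1}\ln(1/(2\kappa))}\,\Big].
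$$

By (7), $u_0=p^{1/2+o(1)}$, so $u_0\in[2p^{1/4},p^{3/5}]$. By (25), $\varphi(u_0)\ge2\kappa$, and then (26) gives $|\Phi(u_0)|\ge\kappa$. Thus $\widehat u$ exists and $\widehat u\ge u_0$. Since $|\Phi(\widehat u)|\ge\kappa$ and $|\Psi|\le1$, we also have $\varphi(\widehat u)\ge\kappa/2$.

Consequently the number $\Xi=e^{-i\widehat u\theta_1/p}\,\Phi(\widehat u)/\varphi(\widehat u)$ satisfies

$$
|\Xi-\Psi(\widehat u)|\le\frac{2\ln T}{\kappa\sqrt n}.
$$

In particular $\Xi=1+o(1)$. As $\widehat u\theta_1/p=o(1)$, we get $\arg\Phi(\widehat u)=\widehat u\theta_1/p+\arg\Xi$, with $|\arg\Xi|\le(1+o(1))|\operatorname{Im}\Xi|$. By (10) and (26),

$$
|\widetilde\theta_1-\theta_1|\le\frac{1+o(1)}{u_0}\Big((1+\epsilon)\mu+\frac{2\ln T}\kappa\sqrt{\frac pT}\,\Big). \tag{27}
$$

Let $a=1/(4k+2)$, so that $\mathcal P_T=T^{2a-1+o(1)}$. There are two cases.

If $p\le T^{1-a}$, then the last term in the bracket of (27) equals $2/\ln T$, and $u_0^2\sim p\,\varsigma^{-1}\ln(e+T/p)$. The square of (27) is then $((1+\epsilon)^2+o(1))\mathcal B_T$.

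If $p>T^{1-a}$, then the bracket is at most $C\ln T$, and $u_0^2\ge p/(C\varsigma)$. The square of (27) is then at most $C\varsigma T^{a-1}\ln^2T=o(\mathcal P_T)$.

Letting $\epsilon\to0$ completes the proof. ∎

### 6.5 Proofs of Corollaries 1 and 2

Let $\gamma=\infty$ and let $\varsigma$ be constant. By Theorem 4(ii), $\mathcal R_T^*(\mathcal Q_T^s)\sim\mathcal P_T$ holds exactly when

$$
\frac{p\ln(e+T/p)}{T^{2k/(2k+1)}}\to\infty .
$$

Let $a=1/(4k+2)$. Along $p\le T^{1-a}$ we have $\ln(e+T/p)\asymp\ln T$. Along $p>T^{1-a}$, both this ratio and the one in Corollary 1 tend to infinity. This proves Corollary 1.

For a fixed $Q$, dominated convergence in (6) gives $\sigma_Q\to\varrho^2$. Apply Theorem 3(i) with $\varsigma=\sigma_Q$, and note that $\mathbf E(\xi_T/T)^2=o(T^{-2k/(2k+1)})$. This gives the upper bound in Corollary 2. For the lower bound, the data can be simulated from $\int_0^tS+\varrho w_t$ by adding an independent copy of $L+z$, so Pinsker's theorem applies as in Section 6.2. ∎

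## Appendix

### A.1 The renewal density

**Lemma 3.** *Condition $\mathbf A_1$ implies (4).*

**Proof.** We use Stone's decomposition in the following form (Asmussen, 2003, Chapter VII, Theorems 1.1 and 2.10). If the waiting time has a density and an exponential moment, then the renewal measure, including its atom at zero, can be written as $U_1+U_2$. For some $c>0$, the measure $U_1$ has a bounded density $u_1(x)=\mu+O(e^{-cx})$, and $U_2$ is finite with $U_2([x,\infty))=O(e^{-cx})$.

Hence $\rho=g*U_2+g*u_1$ is bounded, and

$$
\Upsilon=g*U_2+g*(u_1-\mu)-\mu\,\mathbf P(\tau_1>\cdot\,).
$$

Each of the three terms is integrable against $e^{\beta_0x}$ for small $\beta_0>0$. Since $\Upsilon$ is bounded, the same is true of $\Upsilon^2$. ∎

### A.2 A least favourable jump law

**Lemma 4.** *For every $0<\epsilon<1$ there is a random variable $X$ with all moments finite that satisfies (21).*

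**Proof.** For $m\ge0$ put

$$
x_m=(-1)^m\frac{(2m+1)\pi}2,\qquad \pi_m=\frac8{\pi^2(2m+1)^2}.
$$

Then $\sum_m\pi_m=1$, and the Fourier series of the triangular wave gives

$$
\sum_{m\ge0}\pi_m\sin(x_mu)=u\qquad\text{for }|u|\le1 .
$$

Let $K$ be the convolution square of an even, infinitely differentiable probability density supported in $[-\epsilon/2,\epsilon/2]$. Its characteristic function $\widehat K$ takes values in $[0,1]$ and decays faster than any power. Convolving the series with $K$ gives

$$
\sum_{m\ge0}\pi_m\widehat K(x_m)\sin(x_mu)=u\qquad\text{for }|u|\le1-\epsilon .
$$

Let $X=x_m$ with probability $\pi_m\widehat K(x_m)$, and let $X=0$ with the remaining probability. All moments of $X$ are finite, and differentiation at $u=0$ gives $\mathbf EX=1$. ∎

## References

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Barbu, V. S., Beltaief, S., Pergamenshchikov, S. (2017). Robust adaptive efficient estimation for a semi-Markov continuous time regression from discrete data. arXiv:1710.10653.

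Barbu, V. S., Beltaief, S., Pergamenshchikov, S. (2019). Robust adaptive efficient estimation for semi-Markov nonparametric regression models. *Stat. Inference Stoch. Process.* 22.

Barbu, V. S., Beltaief, S., Pergamenshchikov, S. (2022). Adaptive efficient estimation for generalized semi-Markov big data models. *Ann. Inst. Statist. Math.* 74. Statements and numbering are cited from the preprint version.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Boos, D. D. (1979). A differential for L-statistics. *Ann. Statist.* 7.

Brown, L. D., Cai, T. T., Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* 36.

Cai, T. T., Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Cavalier, L., Golubev, G. K., Picard, D., Tsybakov, A. B. (2002). Oracle inequalities for inverse problems. *Ann. Statist.* 30.

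Diakonikolas, I., Iakovidis, G., Kane, D. M., Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P., Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

Gloter, A., Loukianova, D., Mai, H. (2018). Jump filtering and efficient drift estimation for Lévy-driven SDEs. *Ann. Statist.* 46.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.

Konev, V., Pergamenshchikov, S. (2012). Efficient robust nonparametric estimation in a semimartingale regression model. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Konev, V., Pergamenshchikov, S. (2015). Robust model selection for a semimartingale continuous time regression from discrete data. *Stochastic Process. Appl.* 125.

Kotekal, S., Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

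Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Pchelintsev, E. A., Pergamenshchikov, S. M., Povzun, M. A. (2019). Improved estimation via model selection method for semimartingale regressions based on discrete data. arXiv:1909.07232.

Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.* 1.
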